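# Flatter at nearly the speed of fitting: optimal momentum for the implicit regularization of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with label noise drifts along the manifold of zero-loss solutions toward flatter minima, but it does so far more slowly than it fits the data. With noise strength $\epsilon$ and training loss held at level $\ell$, the loss relaxes in about $\epsilon^2/\ell$ steps, and flattening takes $1/\ell$ times longer. We determine how much of this overhead momentum can remove. Heavy-ball momentum removes none of it in the worst case, whatever its two hyperparameters. In contrast, momentum of order $p$ applied to SGD checkpoints follows the same gradient flow of the Hessian trace with overhead $\ell^{-1/p}$. This holds for every smooth loss with a nondegenerate manifold of minimizers, and no stationary method of order $p$ does better in general. For analytic losses, a fixed schedule of momentum coefficients reduces the overhead to a power of $\log(1/\ell)$, and we prove that no schedule achieves less than one logarithm. For small noise $\epsilon$, the flattening time falls from $\epsilon^{-2}$ for SGD, and the predicted $\epsilon^{-2/3}$ for optimally scaled heavy ball, to $\operatorname{polylog}(1/\epsilon)$.

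## 1 Introduction

An overparametrized model has a continuum of parameters that fit the training set, and the optimizer decides which one is returned. For SGD with label noise this choice is well understood. After reaching the zero-loss manifold $\Gamma$, the weights follow

$$\dot y=b(y),\qquad b(y)=-\tfrac14P_L(y)\nabla\operatorname{Tr}\nabla^2L(y),\tag{1}$$

where $L$ is the loss and $P_L$ projects onto the tangent space of $\Gamma$ (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). The drawback is speed. With learning rate $\eta$ and noise strength $\epsilon$, the loss relaxes in $\eta^{-1}$ steps, whereas one unit of time in (1) takes $(\eta\epsilon)^{-2}$ steps.

Cowsik, Can and Glorioso (2022) asked whether momentum can close this gap. For heavy-ball momentum $\beta$ they derived the drift time $(1-\beta)^2/(\eta\epsilon)^2$. Matching it to the memory time $1/(1-\beta)$ gives their two-thirds rule, with a predicted optimum of $(\eta\epsilon)^{-2/3}$ steps.

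Momentum also raises the stationary loss, to $\ell\asymp\eta\epsilon^2/(1-\beta)$. In terms of $\ell$, the drift time is $\epsilon^2/\ell^2$ for every $\beta$. This agrees with R. Wang et al. (2024), who showed that over a wide range heavy ball only rescales the learning rate. The underlying question therefore remains: *at a given training loss, how fast can any form of momentum reach the minima that SGD prefers?*

We answer this question up to logarithmic factors. The table gives the number of steps needed to follow (1) to a fixed accuracy while the loss stays at level $\ell\lesssim\epsilon^2$. The lower bounds are worst-case.

| Class of methods | Lower bound | Upper bound |
|---|---|---|
| SGD and heavy ball, any $(\eta,\beta)$ | $\epsilon^2\ell^{-2}$ | $\epsilon^2\ell^{-2}$ (the known SGD timescale) |
| Stationary momentum of order $p\ge2$ | $\epsilon^2\ell^{-1-1/p}$ | $\epsilon^2\ell^{-1-1/p}$ (smooth losses) |
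| Any memory and any fixed schedule | $\epsilon^2\ell^{-1}\log(1/\ell)$ | $\epsilon^2\ell^{-1}\operatorname{polylog}(1/\ell)$ (analytic losses) |

**Notation.** We write $H=\nabla^2L$ and $P_T=\mathrm{Id}-P_L$. The nearest-point projection onto $\Gamma$ is $\Pi$, and $\nu(w)=w-\Pi(w)$, so $\partial\nu=P_T$ on $\Gamma$. On sequences, $S$ is the backward shift and $\Delta=1-S$. The $L^m$ norm of a random variable is $\|\cdot\|_m$. Throughout, $\rho=\epsilon\sqrt\eta$ is the typical distance of an SGD iterate from $\Gamma$.

### 1.1 Heuristic Explanation for the Speedup

Heavy ball has one friction coefficient for all directions. Lowering it speeds up motion along $\Gamma$, but it increases the variance across $\Gamma$ by the same factor. We need weak friction along the manifold and strong friction across it, without knowing which directions are which.

Plain SGD provides this separation. An epoch of $n\asymp1/\eta$ steps contracts transverse displacements and preserves longitudinal ones. It also adds a longitudinal drift $h\,b(y)$, where $h=n\eta^2\epsilon^2\asymp\rho^2$. We therefore apply momentum only between epochs. Let

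$$Q(S)=(1-S)(1-\beta S)^{p-1}=1+\sum_{j=1}^pc_jS^j .$$

Starting from $z_t=w_0$ for $t\le0$, define checkpoints by

$$v_t=-\sum_{j=1}^pc_jz_{t-j},\qquad z_t=\mathrm{SGD}_n(v_t),\tag{2}$$

where $\mathrm{SGD}_n(v)$ is the result of $n$ SGD steps from $v$. For $p=2$ this is Nesterov extrapolation of checkpoints, $v_t=z_{t-1}+\beta(z_{t-1}-z_{t-2})$.

Suppose first that $\Gamma$ is affine. Each epoch resets the transverse coordinates, so the loss stays of order $\rho^2$. The longitudinal coordinates obey $Qz\approx h\,b$. With $\delta=1-\beta$, their memory time is $\tau_1=1/\delta$ epochs and their drift time is $\tau_2=\delta^{p-1}/h$ epochs. The matching principle of Cowsik et al. now gives $\delta\asymp h^{1/p}$. The number of epochs falls from $\rho^{-2}$ to $\rho^{-2/p}$.

### 1.2 Limit Drift on a Curved Manifold

Curvature threatens this picture. Each checkpoint carries transverse noise of size $\rho\asymp\delta^{p/2}$, and the tangent space turns by an angle of order $\delta$ per epoch. A perturbation of size $\delta\rho$ thus leaks into the longitudinal equation. For $p\ge3$ it is much larger than the signal $h\asymp\delta^p$, and it enters the same amplifier.

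We show that the leak cancels. We write $z_t=Y_t+u_t$, with $Y_t\in\Gamma$ chosen so that $(Qu)_t$, rather than $u_t$, is normal to $\Gamma$. An exact summation identity then keeps $u_t$ of order $\rho$, while $Y_t$ feels the checkpoint noise only at second order.

The **main contributions** are:

1. For every $p\ge2$, method (2) follows (1) in $O(\eta^{-1}(\eta\epsilon^2)^{-1/p})$ steps, with loss of the same order as SGD (Theorem 3.5).
2. For analytic losses, a fixed schedule makes flattening only polylogarithmically slower than the relaxation of the loss (Theorem 3.6).
3. One three-parameter model gives all the lower bounds in the table (Theorem 3.7).

## 2 Related Works

**The implicit regularization of SGD.** Blanc et al. (2020) and Damian et al. (2021) identified the regularizer induced by label noise. Li et al. (2022) proved convergence to (1) and deduced sparse recovery in a quadratically parametrized model. Shalova et al. (2024) treated more general noise injection.

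**Momentum in stochastic optimization.** The closest works are Cowsik et al. (2022) and R. Wang et al. (2024), discussed above. For least squares, heavy ball can fail to accelerate where other momentum schemes succeed (Kidambi et al., 2018; Jain et al., 2018; see also Morwani et al., 2026). Lu et al. (2026) study heavy ball in valleys along which the loss itself decreases. Outer updates on SGD checkpoints are used in Lookahead (Zhang et al., 2019) and DiLoCo (Douillard et al., 2023), so the algorithm (2) with $p=2$ is not new.

**Reaching flat minima faster.** Local SGD strengthens the drift by using several workers (Gu et al., 2023). M. Wang et al. (2024) enlarge the step in flat directions estimated from curvature. Ahn et al. (2024) use designed perturbations, and Caporali et al. (2026) use adaptive step sizes. Our methods only combine the noisy gradients with scalar weights fixed in advance.

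**Origins of the techniques.** Alternating relaxation with extrapolation goes back to the ravine method of Gelfand and Tsetlin (1961), and underlies projective integration (Gear and Kevrekidis, 2003). Kelner et al. (2022) exploit separated scales in convex problems, and Davis et al. (2024) follow curved ravines with adaptive steps. The doubling stage in Appendix C resembles the feedback code of Schalkwijk and Kailath (1966). Our lower bounds use finite forms of Carleman's resolvent inequality and Turán's inequality for exponential sums, both proved below. They are related to signal-to-noise limits in feedback control (Braslavsky et al., 2007).

## 3 Theoretical Results

### 3.1 General setup

We use the noise model of Cowsik et al. The gradient observed at the iterate $w_k\in\mathbb R^D$ is

$$g_k=\nabla L(w_k)+\epsilon\,\sigma(w_k)\xi_k,\qquad 0<\epsilon\le1 .$$

**Assumption 3.1.** The loss $L\ge0$ vanishes on a smooth embedded submanifold $\Gamma$ and is $C^\infty$ near it. On $\Gamma$, the rank of $H$ equals the codimension of $\Gamma$. The initial point $w_0$ lies on $\Gamma$, and the solution $y$ of (1) with $y(0)=w_0$ exists on $[0,T]$.

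**Assumption 3.2 (Label noise).** The matrix $\sigma$ is locally Lipschitz, and $\sigma\sigma^\top=H$ on $\Gamma$. The $\xi_k$ are i.i.d., with mean zero, identity covariance and $\|\xi_k\|_m=O(m)$.

For example, perturbing the labels in $L=\frac12|F|^2$ by Gaussian noise gives $\sigma=(\partial F)^\top$.

**Definition 3.3.** A *momentum method* is any iteration

$$w_k=w_0-\sum_{j<k}A_{k,j}\,g_j$$

with deterministic real coefficients. It is *stationary of order $p$* if it has the following form. Epoch $t\ge1$ runs $n\ge1$ SGD steps of size $\eta>0$ from $v_t$ to $z_t$, where

$$v_t=w_0+\sum_{1\le r<t}a_{t-r}(z_r-v_r).$$

The sequence $(a_j)_{j\ge1}$ satisfies a linear recurrence of order $p$ with constant coefficients, whose characteristic roots lie in the closed unit disc. The iterates $w_k$ are all the points at which gradients are evaluated.

Momentum methods include all predetermined schedules of learning rates, momenta, averaging and restarts. Heavy ball and Nesterov momentum are stationary of order 2, with $n=1$.Method (2) satisfies $(Qz)_t=z_t-v_t$. It is therefore stationary of order $p$, with $a_j$ the Taylor coefficients of $1/Q$.

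**Definition 3.4.** A run of $K$ steps has *loss level $\ell$* if $\mathbb E\min\{L(w_k),1\}\le\ell$ for all $k\le K$. It *follows the flow to accuracy $\kappa$* if

$$\max_{k\le K}|w_k-y(Tk/K)|\le\kappa$$

with probability at least $1-\kappa$.

We compare methods at equal loss level because a general momentum method has no canonical learning rate.

### 3.2 Limiting drift with higher-order momentum

**Theorem 3.5.** Let Assumptions 3.1 and 3.2 hold, and fix $p\ge2$. There is a constant $C$ such that, for every $s\in(0,1/C]$, there is $\rho_0>0$ with the following property. Let $\eta\le s^3/2$ and $\epsilon\sqrt\eta\le\rho_0$. Run (2) with

$$n=\lceil s^{-3}/\eta\rceil,\qquad 1-\beta=(n\eta^2\epsilon^2/s)^{1/p}.$$

Then the method follows the flow to accuracy $Cs$, at loss level $C\eta\epsilon^2$, in

$$K\le2Ts^{-4}\,\eta^{-1}(\eta\epsilon^2)^{-1/p}$$

steps.

The proof is in Appendices A and B. Taking $\eta$ to be a small multiple of $\ell/\epsilon^2$ gives the second row of the table.

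The theorem covers both small learning rate and small noise. For fixed small $\eta$ and $\epsilon\to0$, it gives $O(\epsilon^{-2/p})$ steps. Already $p=4$ is polynomially faster than the two-thirds rule, at a lower loss.

The limiting flow is the same as for SGD. Any generalization guarantee that holds in a neighborhood of $y(T)$ therefore transfers to (2).

### 3.3 Removing the separation of timescales

**Theorem 3.6.** Let Assumptions 3.1 and 3.2 hold, and suppose $L$ is real analytic near $\Gamma$. There is $\ell_0>0$ such that, whenever $\ell\le\min\{\ell_0,\epsilon^2\}$, an explicit momentum method follows the flow to accuracy $O(1/\log(1/\ell))$, at loss level $\ell$, in

$$K=O\!\left(\frac{\epsilon^2}{\ell}\log^{C_*}\frac1\ell\right)$$

steps. The exponent $C_*$ is absolute. The coefficients of the method depend only on $\ell$ and $\epsilon$.

The method first amplifies the drift of an epoch by repeated doubling. It then extends the resulting short segment along $\Gamma$ by polynomials of growing degree. Appendix C gives the construction and the proof. With $\ell=\epsilon^2$, the number of steps is polylogarithmic in $1/\epsilon$.

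### 3.4 A solvable example and optimality

Consider a model with three parameters $w=(\theta,x,\tilde x)$ and two outputs:

$$F_1=\sqrt{1+\tfrac12\sin\theta}\,\tanh x,\qquad F_2=\tilde x,\qquad L=\tfrac12(F_1^2+F_2^2).\tag{3}$$

Take Gaussian label noise, $g=\sum_i(F_i+\epsilon\xi^i)\nabla F_i$, and start at $w_0=0$. This model is analytic and satisfies both assumptions.

The flow is $\dot\theta=-\frac18\cos\theta$, so $|\theta(1)|>0.12$. Following it on $[0,1]$ to accuracy $1/20$ requires $\mathbb E|\theta_K|\ge1/20$.

**Theorem 3.7.** For each $p\ge2$ there is $c>0$ such that the following holds for $\ell\le c\epsilon^2$. Suppose a momentum method runs on (3) for $K$ steps at loss level $\ell$, and $\mathbb E|\theta_K|\ge1/20$.

1. In all cases, $K\ge c\,\epsilon^2\ell^{-1}\log(1/\ell)$.
2. If the method is stationary of order $p$, then $K\ge c\,\epsilon^2\ell^{-1-1/p}$.
3. If it is heavy ball started at rest, with any $\eta>0$ and $\beta\in[0,1]$, then $K\ge c\,\epsilon^2\ell^{-2}$.

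The coordinate $\tilde x$ is an exactly solvable linear system, and keeping its variance small limits the size of the coefficients $A_{k,j}$. The same coefficients govern the motion of $\theta$. Appendix D gives the proof.

## 4 Conclusion

The polynomial gap between fitting and flattening comes from the optimizer. Heavy ball only trades training loss for speed. Momentum of order $p$ reduces the gap to its $p$-th root, and unrestricted schedules reduce it to a power of a logarithm, without changing the regularizer.

These are asymptotic results, and we report no experiments. The constants depend on the smallest nonzero Hessian eigenvalue along the flow. We optimize the dependence on the loss level, not on the accuracy. Noise with a nonvanishing tangential component on $\Gamma$ would also be amplified, and is not covered. The lower bounds do not apply to adaptive methods such as Adam. Our exponent $C_*$ is large, and the optimal power of the logarithm remains open.

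## A One Epoch of SGD

Let $U$ be the closed $r_0$-neighborhood of $y([0,T])$ in $\mathbb R^D$. Choose $r_0$ so small that, on the closed $3r_0$-neighborhood, $\Pi$ and $L$ are smooth and $\sigma$ is Lipschitz. Extend $P_L$ and $b$ off $\Gamma$ by composing with $\Pi$.

In Appendices A–C, the constants $c,C$ and those in $O(\cdot)$ depend only on $L,\sigma,w_0,T,p$ and the law of $\xi$. We take $\rho$ sufficiently small and write

$$\Lambda=n\eta,\qquad h=\Lambda\rho^2,\qquad\omega=\log(1/\rho).$$

An event is *negligible* if its probability tends to zero faster than every power of $\rho$. A random variable $\chi\ge0$ is *tame* if $\|\chi\|_m\le Cm^8$ for all $m\ge2$. For tame $\chi$, Markov's inequality with $m=\omega^2$ shows that $\{\chi>\omega^{17}/2\}$ is negligible.

For martingale differences and $m\ge2$, Burkholder's inequality (1988) and Minkowski's inequality give

$$\Big\|\sum_jD_j\Big\|_m\le m\Big(\sum_j\|D_j\|_m^2\Big)^{1/2}.\tag{4}$$

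**Lemma A.1.** Suppose $C\le\Lambda\le\rho^{-0.05}$ and $\eta\le1/\Lambda$. Let $w^0=v,w^1,\dots,w^n$ be SGD iterates, where $v\in U$ and $d=|\nu(v)|\le\rho^{0.95}$. Put $\hat y=\Pi(v)$. There are tame variables $\chi^0,\dots,\chi^n,\psi$ such that, outside a negligible event,

$$|w^k-\hat y|\le e^{-c\eta k}d+\rho\chi^k\qquad(0\le k\le n),\tag{5}$$

$$\big|P_L(\hat y)(w^n-v)-h\,b(\hat y)\big|\le Cd^2+\sqrt\Lambda\,\rho^2\psi .\tag{6}$$

All bounds are uniform in $v$.

*Proof.* Evaluate $H,\sigma,P_L,P_T$ and $\nabla^3L$ at $\hat y$ unless indicated otherwise. Define the linearized process

$$X_0=v-\hat y,\qquad X_{k+1}=(I-\eta H)X_k-\eta\epsilon\sigma\xi_k .$$

Since $\sigma\sigma^\top=H$, we have $P_L\sigma=0$. Thus $X_k$ stays in the normal space, where $I-\eta H$ has norm at most $e^{-c\eta}$. Write $X_k=(I-\eta H)^kX_0+Z_k$. Then (4) gives $\|Z_k\|_m\le Cm^2\rho$.

Let $k_*$ be the first $k$ with $|w^k-\hat y|>r:=3\rho^{0.95}$. Since $\|I-\eta H\|\le1$, for $k\le\min(k_*,n)$ we have

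$$|w^k-\hat y-X_k|\le C\Lambda r^2+\eta\epsilon\Big|\sum_{j<k}(I-\eta H)^{k-1-j}\mathbf 1_{j<k_*}\big(\sigma(w^j)-\sigma\big)\xi_j\Big|.$$

By (4), the last term has $L^m$ norm at most $Cm^2\sqrt\Lambda\,\rho r$. There are $n\le\rho^{-3}$ steps. By a union bound, outside a negligible event the right side is at most $\rho^{1.8}$ and $|Z_k|\le\rho^{0.95}$ for all $k\le n$. This forces $k_*>n$, and proves (5) with $\chi^k=1+|Z_k|/\rho$.

Next put $V=\eta\sum_{k<n}X_kX_k^\top$. On the same event, expanding $\nabla L$ to second order and using $P_LH=0$ gives

$$P_L(w^n-v)=-\tfrac12P_L\nabla^3L[V]-M_0+O(\rho^2).\tag{7}$$

Here $M_0=\eta\epsilon\sum_{k<n}\mathbf 1_kP_L(\sigma(w^k)-\sigma)\xi_k$, and $\mathbf 1_k$ indicates that $k<k_*$ and $|w^k-\hat y|\le|X_k|+\rho$.

Summing the recursion for $X_kX_k^\top$ gives

$$HV+VH-\eta HVH=hH+X_0X_0^\top-X_nX_n^\top-M_1-M_1^\top+M_2,$$

where

$$M_1=\eta\epsilon\sum_{k<n}(I-\eta H)X_k\xi_k^\top\sigma^\top,\qquad M_2=\eta^2\epsilon^2\sum_{k<n}\sigma(\xi_k\xi_k^\top-I)\sigma^\top .$$

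On matrices supported on the normal space, the operator acting on $V$ has a bounded inverse. It maps $\frac h2P_T$ to $hH+O(\eta h)$, and $\eta h\le\rho^2$. Hence

$$\big|V-\tfrac h2P_T\big|\le C\big(d^2+\rho^2+|Z_n|^2+|M_1|+|M_2|\big).$$

By (4), $|M_0|+|M_1|+|M_2|=\rho(d+\sqrt\Lambda\rho)M$ with $\|M\|_m\le Cm^4$. This quantity is at most $d^2+\sqrt\Lambda\rho^2(M+M^2)$.

Finally, differentiating $HP_L=0$ in a tangent direction $e$ gives $P_L(\partial_eH)P_L=0$. Therefore $P_L\nabla^3L[P_T]=P_L\nabla\operatorname{Tr}H$. Substituting into (7) proves (6). ∎

## B Proof of Theorem 3.5

Let $\delta=1-\beta$, so that $h=s\delta^p$ and $s^{-3}\le\Lambda\le2s^{-3}$. We run $N=\lfloor T/(s\delta)\rfloor$ epochs and set $K=nN-1$, which satisfies the stated bound. Constants are independent of $s$, but the required smallness of $\rho$ depends on $s$. For fixed $s$ we have $\delta\asymp\rho^{2/p}$.

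Since $1-\beta S=\Delta+\delta S$,

$$Q=\Delta^p+\sum_{j=1}^{p-1}\binom{p-1}j\delta^jS^j\Delta^{p-j}.\tag{8}$$

Let $a_j$ be the Taylor coefficients of $1/Q$, with $a_j=0$ for $j<0$, and let $c_0=1$.

### B.1 Two deterministic lemmas

**Lemma B.1 (Chain rule).** Let $f$ be smooth near $U$, let $\alpha\le1$, and let $Y_t\in U$. Suppose $|\Delta^jY_t|\le2\alpha\delta^j$ for $1\le j<p$, and $|\Delta^pY_t|\le2\alpha\delta^{p-1}$. Then, for $1\le i\le p$,

$$\Delta^if(Y)_t=\partial f(Y_t)\Delta^iY_t+O(\alpha^2\delta^i),\qquad(Qf(Y))_t=\partial f(Y_t)(QY)_t+O(\alpha^2\delta^p).$$

*Proof.* Let $\gamma$ be the polynomial of degree at most $p$ with $\gamma(r)=Y_r$ for $r=t-p,\dots,t$. By Newton's formula, on $[t-p,t]$ we have $|\gamma^{(j)}|\le C\alpha\delta^{\min(j,p-1)}$ for $1\le j\le p$. Faà di Bruno's formula gives

$$(f\circ\gamma)^{(i)}=\partial f(Y_t)\gamma^{(i)}+O(\alpha^2\delta^i).$$

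An $i$-th difference is an average of the $i$-th derivative. The first estimate therefore holds for every $i$-th difference supported in $[t-p,t]$. The second follows from (8). ∎

**Lemma B.2 (Cancellation).** Let $P_r$ be matrices and $u_r$ vectors, with $u_r=0$ for $r\le0$ and $P_r(Qu)_r=0$ for all $r\le t$. Then

$$|P_tu_t|\le\sum_{i=1}^p\binom pi\delta^{1-i}\sum_{r\le t-i}|\Delta^iP_{r+i}|\,|u_r| .$$

*Proof.* Extend $P_r$ arbitrarily to $r>t$. By hypothesis,

$$0=\sum_{r\le t}a_{t-r}P_r(Qu)_r=\sum_{r\le t}\sum_{j=0}^pc_ja_{t-r-j}P_{r+j}u_r .$$

Insert $P_{r+j}=\sum_i\binom ji\Delta^iP_{r+i}$. The scalar multiplying $(\Delta^iP_{r+i})u_r$ is the coefficient of $\zeta^{t-r}$ in

$$\frac{\zeta^iQ^{(i)}(\zeta)}{i!\,Q(\zeta)}=\zeta^i\sum_{|J|=i}\ \prod_{l\in J}\frac{-\beta_l}{1-\beta_l\zeta},\qquad(\beta_1,\dots,\beta_p)=(1,\beta,\dots,\beta).$$

The term $i=0$ gives $P_tu_t$. For $i\ge1$ the coefficient vanishes when $t-r<i$.

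In each product, one factor has coefficients bounded by 1. The other $i-1$ factors can be chosen to have $\beta_l=\beta$, so their coefficients have $\ell^1$ norm at most $1/\delta$. Every coefficient of the product is thus at most $\delta^{1-i}$. ∎

### B.2 The good event and the reference path

Put $d_t=|\nu(v_t)|$ and $e_t=|z_t-\Pi(v_t)|\ge|\nu(z_t)|$, with $e_t=0$ for $t\le0$.

If $v_t$ satisfies the hypotheses of Lemma A.1, apply the lemma conditionally on the past, and let $\chi_t,\psi_t$ be the resulting $\chi^n,\psi$. Otherwise set all these variables to zero. Outside a negligible event, (5) and (6) hold in every epoch where they apply, all the tame variables are at most $\omega^{17}$, and

$$\sum_{t\le N}(\chi_t^4+\psi_t^2)\le CN .$$

The last bound follows from (4), applied to the conditionally centered summands, because $N\asymp\rho^{-2/p}$. We work on this event.

Define $f_t=\sum_{r=1}^t2^{-(t-r)/p}(1+\chi_r)$. Then $f_{t-j}\le2f_t$ for $0\le j\le p$, and

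$$1\le f_t\le C\omega^{17},\qquad\sum_{t\le N}f_t^4\le CN .$$

Unconditionally, $\mathbb Ef_t^2\le C$.

Set $Y_t=w_0$ and $u_t=0$ for $t\le0$. For $t\ge1$ define

$$Y_t=\Pi\Big(z_t+\sum_{j=1}^pc_ju_{t-j}\Big),\qquad u_t=z_t-Y_t,\qquad P_t=P_L(Y_t).$$

The vector $(Qu)_t$ is the difference between the projected point and its projection. Hence

$$P_t(Qu)_t=0.\tag{9}$$

### B.3 The induction

We choose constants $C_0\ge1$, $C_1$ and $B\ge1$ below, in this order, and then take $s$ small. Put $\alpha=C_0s$. Generic constants in this subsection do not depend on $C_0,C_1,B$. We prove for $1\le t\le N$:

- **(I)** $e_t\le\rho f_t$ and $d_t\le C\rho f_t$.
- **(II)** $(QY)_t=h\,b(Y_t)+R_t+O(\alpha^2\delta^p)$, where $|R_t|\le C\rho^2(\sqrt\Lambda\,\psi_t+f_t^2+B^2)$.
- **(III)** $|\Delta^jY_t|\le\alpha\delta^j$ for $1\le j<p$, and $|Y_t-y(s\delta t)|\le C_1s\le r_0/2$.
- **(IV)** $|P_tu_t|\le B\rho$ and $|u_t|\le2(e_t+|P_tu_t|)$.

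Assume these statements at all earlier times. Then $\bar u:=\max_{1\le j\le p}|u_{t-j}|\le C\rho(f_t+B)$.

**Proof of (I).** Let $\hat Y=-\sum_{j=1}^pc_jY_{t-j}$. The sequence $Y_{t-p},\dots,Y_{t-1},\hat Y$ is annihilated by $Q$, so by (8) its $p$-th difference is $O(\alpha\delta^p)$. The identity $\Delta^j=S\Delta^j+\Delta^{j+1}$ then shows that it satisfies the hypotheses of Lemma B.1. Since $\nu$ vanishes on $\Gamma$, that lemma gives

$$\nu(\hat Y)=O(\alpha^2\delta^p).\tag{10}$$

Now $v_t=\hat Y-\sum_{j\ge1}c_ju_{t-j}$ lies in $U$. Expand $\nu(v_t)$ at $\hat Y$, and each $\nu(z_{t-j})$ at $Y_{t-j}$. These base points are within $O(\delta)$ of one another, so

$$\nu(v_t)=-\sum_{j=1}^pc_j\nu(z_{t-j})+O(\delta^p+\delta\bar u+\bar u^2).$$

The error is $o(\rho)$. Hence $d_t\le2^p\max_je_{t-j}+\rho\le C\rho f_t$, and Lemma A.1 applies.

For small $s$ we have $2^pe^{-c\Lambda}\le1/2$. Then (5) gives

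$$e_t\le\tfrac12\max_{1\le j\le p}e_{t-j}+\rho(1+\chi_t)\le\rho f_t .$$

**Proof of (II).** The point $Y_t$ is now well defined and lies in $U$. By its definition,

$$|u_t|\le e_t+C\bar u\le C\rho(f_t+B).$$

By (9), $P_t(QY)_t=P_t(z_t-v_t)$. We also have $|z_t-v_t|\le e_t+d_t$ and $|Y_t-\Pi(v_t)|\le|u_t|+e_t$. Replacing $\Pi(v_t)$ by $Y_t$ in (6), and using $h\le\rho$, we obtain

$$P_t(QY)_t=h\,b(Y_t)+R_t,$$

with $R_t$ bounded as claimed.

For the normal part, put $W=(QY)_t=Y_t-\hat Y$, which is $o(1)$. Expanding (10) at $Y_t$ gives

$$(I-P_t)W=O(\alpha^2\delta^p+|W|^2).$$

Together with the bound on $P_tW$, this yields $|W|\le\rho^{3/2}$. Thus $|W|^2=o(\alpha^2\delta^p)$, which proves (II).

For small $s$, (II) and $\Lambda\ge s^{-3}$ imply

$$\Big(\frac1N\sum_{r\le t}|R_r|^2\Big)^{1/2}\le C\rho^2(\sqrt\Lambda+B^2)\le sh,\qquad\sum_{r\le t}|R_r|\le Nsh\le Ts\delta^{p-1}.\tag{11}$$

**Proof of (III).** For $1\le j<p$,

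$$\Delta^jY=\Big(\frac{1-S}{1-\beta S}\Big)^{j-1}(1-\beta S)^{j-p}\,QY .$$

The filter $(1-S)/(1-\beta S)$ has $\ell^1$ norm at most 2. The full filter therefore has $\ell^1$ norm $O(\delta^{j-p})$ and coefficients $O(\delta^{j-p+1})$. By (II) and (11),

$$|\Delta^jY_t|\le C(s+\alpha^2)\delta^j .$$

Take $C_0\ge2C$, and $s$ so small that $\alpha^2\le s$. This gives the first claim.

Next, $Y_t-w_0=\sum_{r=1}^ta_{t-r}(QY)_r$. The sequence $\delta^{p-1}a_j$ is the distribution function of a sum of $p-1$ geometric variables, each of mean $\beta/\delta$. It therefore lies in $[0,1]$, and $\sum_{j\ge0}(1-\delta^{p-1}a_j)\le p/\delta$. Using (II) and (11) again,

$$Y_t=w_0+s\delta\sum_{r=1}^tb(Y_r)+O(s+\alpha^2/s).$$

This holds at all earlier times as well, and $\alpha^2/s=C_0^2s$. Since $b$ is Lipschitz, the discrete Gronwall inequality gives the second claim, with $C_1$ depending on $C_0$.

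**Proof of (IV).** By (III), Lemma B.1 applies to $f=P_L$ at every $r\le t$. With (8) and (II), it gives

$$|\Delta^iP_r|\le C\alpha\delta^i\quad(i<p),\qquad|\Delta^pP_r|\le C(\alpha\delta^p+|R_r|).$$

Lemma B.2 and (9) now yield

$$|P_tu_t|\le C\alpha\delta\sum_{r<t}|u_r|+C\delta^{1-p}\sum_{r\le t-p}|R_{r+p}|\,|u_r| .$$

By Cauchy–Schwarz and (11), the last term is at most $Cs(1+B)\rho$, which is at most $\rho$ for small $s$. In the first term use (IV) at earlier times, $\sum_re_r\le CN\rho$ and $\alpha\delta N\le C_0T$. This gives

$$|P_tu_t|\le(1+CC_0)\rho+C\alpha\delta\sum_{r<t}|P_ru_r| .$$

Gronwall's inequality bounds $|P_tu_t|$ by $(1+CC_0)e^{CC_0}\rho$. We take this constant as $B$.

Finally, expanding $\nu(z_t)$ at $Y_t$ gives $|(I-P_t)u_t|\le e_t+C|u_t|^2$. Since $u_t=o(1)$, the second part of (IV) follows. The induction is complete.

### B.4 Completion of the proof

By (5), (I) and (IV), every iterate of epoch $t$ is within $o(1)$ of $Y_t$. So (III) gives accuracy $O(s)$ outside a negligible event.

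On the good event, the loss at step $k$ of epoch $t$ is at most $C\rho^2\big(f_t^2+(\chi^k)^2\big)$. This has expectation $O(\rho^2)$. The negligible event contributes $o(\rho^2)$ to $\mathbb E\min\{L,1\}$. ∎

## C Proof of Theorem 3.6

Choose

$$\eta=\ell\epsilon^{-2}\log^{-40}(1/\ell),\qquad n=\lceil\omega^{36}/\eta\rceil,\qquad\bar\rho=\rho\omega^{17}.$$

For small $\ell$, we have $\frac12\log(1/\ell)\le\omega\le\log(1/\ell)$, and the conditions of Lemma A.1 on $\Lambda$ and $\eta$ hold.

We will make $O(\omega^{11})$ calls to $\mathrm{SGD}_n$. Outside a negligible event, each call from a point $v\in U$ with $|\nu(v)|\le\rho^{0.95}$ keeps its iterates within $|\nu(v)|+\bar\rho$ of $\Pi(v)$, and satisfies

$$|\mathrm{SGD}_n(v)-\Pi(v)|\le\bar\rho.\tag{12}$$

If in addition $|\nu(v)|=O(\bar\rho)$, then

$$P_L(v)\big(\mathrm{SGD}_n(v)-v\big)=h\,b(v)+O(h/\omega).\tag{13}$$

We work on this event.

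We construct one Euler step for (1), from a point $z$ within $r_0/2$ of the flow and with $|\nu(z)|\le\bar\rho$. Put $\hat y=\Pi(z)$, and evaluate $P_L$, $P_T$ and $b$ at $\hat y$.

### C.1 Doubling

Set $D_0=0$ and $z+D_{t+1}=\mathrm{SGD}_n(z+2D_t)$. Stop at the first time $t_1$ with

$$r_1:=(2^{t_1}-1)h\ge\rho^{3/4}.$$

Then $t_1=O(\omega)$ and $r_1=O(\rho^{3/4})$.

Suppose $|D_t|^2\le\bar\rho$. Both $z$ and $z+D_t$ are within $\bar\rho$ of $\Gamma$. Taylor expansion of $\nu$ therefore gives

$$P_TD_t=O(\bar\rho),\qquad\nu(z+\tau D_t)=O(\bar\rho)\quad(|\tau|\le2).$$

So (12) and (13) apply to the next call. Moving the base point in (13) to $\hat y$, and using $\bar\rho^2\le h/\omega$ and $h\le\bar\rho$, we find

$$P_LD_{t+1}=2P_LD_t+hb+O\big(h/\omega+\bar\rho|P_LD_t|\big).$$

Since $t_1\bar\rho\to0$, this gives $|P_LD_t|\le C2^th$. In particular, $|D_t|^2\le\bar\rho$ persists up to $t_1$. Summing the errors yields

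$$D_{t_1}/r_1=b+O(1/\omega).\tag{14}$$

Define the line $\gamma_1(\tau)=z+\tau D_{t_1}/r_1$. On $[-r_1,r_1]$ it is within $O(\bar\rho)$ of $\Gamma$.

### C.2 Continuation

Put

$$R=\omega^{-6},\qquad r_{i+1}=(1+\omega^{-2})r_i,\qquad\vartheta_i=r_i/(2R).$$

Let $I$ be the last index with $r_I\le\omega^{-7}$. Then $I=O(\omega^3)$ and $\vartheta_i\le1/(2\omega)$ for $i\le I$. Let $j_i$ be the integer with

$$R^2\vartheta_i^{\,j_i+1}<\omega\bar\rho\le R^2\vartheta_i^{\,j_i}.\tag{15}$$

These degrees are nondecreasing, and $1\le j_i\le\omega$.

Let $T_j$ denote the Chebyshev polynomials. For $i<I$, take as nodes the zeros $\tau_0,\dots,\tau_{j_i}$ of $T_{j_i+1}(\tau/r_i)$. Define $\gamma_{i+1}$ to be the polynomial of degree at most $j_i$ with

$$\gamma_{i+1}(\tau_l)=\mathrm{SGD}_n(\gamma_i(\tau_l)),\qquad0\le l\le j_i.$$

The output of the Euler step is $z^+=\mathrm{SGD}_n(\gamma_I(r_I))$.

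Every call starts at a predetermined affine combination of $w_0$ and earlier outputs. The procedure is therefore a momentum method.

We use two standard facts (Trefethen, 2013):

- Interpolation at $j+1$ Chebyshev nodes has Lebesgue constant $O(\log(j+2))$, which is at most $\omega$ here.
- A polynomial of degree $j$ bounded by 1 on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^j$.

By the second fact, a polynomial $q$ of degree at most $j_i$ with $|q|\le1$ on $[-r_i,r_i]$ satisfies

$$|q|\le C\ \text{ on }[-r_{i+1},r_{i+1}],\qquad|q|\le(1+\vartheta_i^{-1})^{j_i}\le C\vartheta_i^{-j_i}\ \text{ on }\{|\zeta|\le R\}.\tag{16}$$

The implicit function theorem, applied to the normal components of $\nabla L$, shows that $\Gamma$ is analytic. Hence $\nu$ extends holomorphically to a complex ball about $\hat y$, with radius and bounds uniform in $\hat y$.

**Lemma C.1.** There is a constant $C'$ such that $|\nu(\gamma_i)|\le C'\omega\bar\rho$ on $[-r_i,r_i]$ for all $i\le I$. Moreover,

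$$|\gamma_i(0)-\gamma_1(0)|=O(\omega^5\bar\rho),\qquad\sup_{|\zeta|\le R}|\gamma_i(\zeta)-\gamma_1(\zeta)|=O(\omega^4R^2).\tag{17}$$

*Proof.* The case $i=1$ was shown above. Assume the first claim up to $i$.

By (12), the correction $\gamma_{i+1}-\gamma_i$ is at most $(C'\omega+1)\bar\rho$ at the nodes. It is therefore $O(\omega^2\bar\rho)$ on $[-r_i,r_i]$. By (15) and (16), it is $O(\omega R^2)$ on the disc $|\zeta|\le R$. Summing at most $I$ corrections gives (17) for $i+1$.

Since $\omega^4R\to0$, it follows that $|\gamma_{i+1}-\hat y|\le CR$ on the disc, with $C$ independent of $C'$. Thus

$$\nu(\gamma_{i+1})=P_T(\gamma_{i+1}-\hat y)+\phi,$$

where $\phi$ is holomorphic and $|\phi|\le CR^2$ on the disc.

Let $q$ interpolate $\nu(\gamma_{i+1})$ at the nodes. The nodal values are at most $\bar\rho$ by (12). So $|q|\le C\omega\bar\rho$ on $[-r_{i+1},r_{i+1}]$.

Interpolation reproduces the polynomial $P_T(\gamma_{i+1}-\hat y)$ exactly. By the residue theorem,

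$$\nu(\gamma_{i+1}(\tau))-q(\tau)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{T_{j_i+1}(\tau/r_i)}{T_{j_i+1}(\zeta/r_i)}\,\frac{\phi(\zeta)}{\zeta-\tau}\,d\zeta .$$

For $\tau\in[-r_{i+1},r_{i+1}]$, the Chebyshev factor in the numerator is $O(1)$. Factoring the one in the denominator gives

$$|T_{j_i+1}(\zeta/r_i)|\ge\tfrac12\big(2(R-r_i)/r_i\big)^{j_i+1}\ge c\,\vartheta_i^{-j_i-1}.$$

By (15), the integral is at most $CR^2\vartheta_i^{\,j_i+1}\le C\omega\bar\rho$. The constants in the bounds on $q$ and on the integral do not depend on $C'$. A sufficiently large $C'$ therefore closes the induction. ∎

### C.3 Completion of the proof

By (17) and the Schwarz lemma, $|\gamma_i(\tau)-\gamma_1(\tau)|=O(r_I/\omega^2)$ for $|\tau|\le r_I$. With (12) and (14), this gives

$$z^+=z+r_I\big(b(z)+O(1/\omega)\big),\qquad|\nu(z^+)|\le\bar\rho .$$

All iterates of the step are within $O(r_I)$ of $z$, and within $O(\omega\bar\rho)$ of $\Gamma$.

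Repeat the step $\lfloor T/r_I\rfloor=O(\omega^7)$ times. Gronwall's inequality gives a global error $O(1/\omega)$, which also keeps every base point within $r_0/2$ of the flow. Each step uses the same number $O(\omega^4)$ of calls. Hence

$$K=O(\omega^{47}/\eta)=O\big(\epsilon^2\ell^{-1}\log^{87}(1/\ell)\big).$$

On the good event, the loss is $O(\omega^2\bar\rho^2)=O(\omega^{36}\rho^2)=o(\ell)$. The negligible event also contributes $o(\ell)$ to the loss level. ∎

## D Proof of Theorem 3.7

In this appendix, constants depend only on $p$. Put $\mu=3\ell/\epsilon^2$. Both $\mu$ and $\ell$ are small by assumption. Let $A=(A_{k,j})_{0\le k,j\le K}$ be the strictly lower triangular matrix of coefficients, and let $|A_k|$ be the Euclidean norm of its $k$-th row.

### D.1 The longitudinal displacement

In model (3), $|\partial_\theta F_1|\le|F_1|/2$ and $\frac12F_1^2\le\min\{L,1\}$. So the $\theta$-component of $g_j$ is the sum of a term with $L^1$ norm at most $\ell$ and a martingale difference with variance at most $\epsilon^2\ell/2$. Therefore

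$$\frac1{20}\le\mathbb E|\theta_K|\le\ell\big(\sqrt{\mu K}+2\big)\frac{|A_K|}{\sqrt\mu}.\tag{18}$$

The three parts of the theorem follow from (18) and, respectively, the bounds

$$|A_K|^2\le\mu e^{1+\mu K},\qquad|A_K|^2\le C\mu(1+\mu K)^{2p-1},\qquad|A_K|^2\le C\mu(1+\mu K).$$

We prove these in turn.

### D.2 Arbitrary momentum methods

The trajectory of the third coordinate solves $\tilde x=-A(\tilde x+\epsilon\tilde\xi)$, where $\tilde\xi$ is the noise in the second label. Thus

$$\tilde x=-\epsilon B\tilde\xi,\qquad B=I-(I+A)^{-1}.$$

Each $\tilde x_k$ is a centered Gaussian with $\mathbb E\min\{\tilde x_k^2/2,1\}\le\ell$. For small $\ell$, its variance is at most $3\ell$. So every row of $B$ satisfies $|B_k|^2\le\mu$.

The matrix $I-B$ is unit lower triangular. Its $K+1$ squared singular values therefore have product 1 and sum at most $K+1+\mu K$. The arithmetic–geometric mean inequality, applied to the $K$ largest of them, gives

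$$\|(I-B)^{-1}\|^2\le\Big(1+\frac{1+\mu K}K\Big)^K\le e^{1+\mu K}.$$

Now $A=B(I-B)^{-1}$, and the same argument applies to every initial segment of the run. Hence

$$|A_k|^2\le\mu e^{1+\mu k}\qquad(k\le K).\tag{19}$$

### D.3 Stationary methods of order $p$

**Lemma D.1.** For $(a_j)$ as in Definition 3.3 and all integers $t,J\ge1$,

$$\sum_{j\le t}a_j^2\le C(1+t/J)^{2p-1}\sum_{j\le pJ}a_j^2 .$$

*Proof.* Suppose $(x_i)_{i\ge0}$ satisfies a recurrence of order $p$ with roots $\zeta_l$ in the closed unit disc. Then

$$|x_i|\le C(1+i)^{p-1}\max_{l<p}|x_l|.$$

This is clear for $p=1$. It follows by induction for larger $p$, because $x_i'=x_{i+1}-\zeta_px_i$ satisfies such a recurrence of order $p-1$, and $|x_i|\le|x_0|+\sum_{l<i}|x_l'|$.

For $1\le r\le J$, the sequence $x_i=a_{r+iJ}$ satisfies a recurrence with roots $\zeta_l^J$. Square the bound, and sum over $i\le t/J$ and over $r$. ∎

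By (19), we may assume $\mu K>p$. Write $K=tn+i$ with $0\le i<n$, so that

$$|A_K|^2=\eta^2i+\eta^2n\sum_{j\le t}a_j^2 .$$

If $n\ge2$, apply (19) at $k=\min\{n-1,\lfloor1/\mu\rfloor\}$. This gives

$$\eta^2\le C\mu\max\{1/n,\mu\}.\tag{20}$$

Hence $\eta^2i\le C\mu(1+\mu K)$ for every $n$. It remains to bound the second term when $t\ge1$.

**Short epochs: $\mu n\le1$.** Take $J=\lfloor1/(\mu n)\rfloor$. Inequality (19) at $k=pJn\le K$ gives $\eta^2n\sum_{j\le pJ}a_j^2\le C\mu$. Since $t/J\le2\mu K$, Lemma D.1 gives the required bound.

**Long epochs: $\mu n>1$.** By (20), $\eta\le C\mu\le1$. Put

$$\lambda=1-(1-\eta)^n\ge\tfrac12\min\{1,n\eta\}.$$

In the third coordinate, $z_r-v_r=-\lambda(v_r+\Xi_r)$, where the $\Xi_r$ are i.i.d. and centered. By Cauchy–Schwarz,

$$\operatorname{Var}\Xi_r=\frac{\epsilon^2\eta^2}{\lambda^2}\sum_{l<n}(1-\eta)^{2l}\ge\frac{\epsilon^2}n .$$

Consider the formal series $\hat a(\zeta)=\lambda\sum_{j\ge1}a_j\zeta^j$ and $\hat b=\hat a/(1+\hat a)$. The third coordinate of $v_{t+1}=w_{tn}$ equals $-\sum_{j\le t}\hat b_j\Xi_{t+1-j}$. Its variance is at most $3\ell$, so $\hat b_j^2\le\mu n$ for $j\le t$.

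Expanding $\hat a=\hat b+\hat b^2+\cdots$ gives $\lambda|a_j|\le2^j(\mu n)^{j/2}$ for $j\le t$. Also,

$$\eta^2n/\lambda^2\le4\max\{\eta^2n,1/n\}\le C\mu\cdot\mu n.$$

Since $p\ge2$, for $j\le\min\{p,t\}$ we obtain

$$\eta^2na_j^2\le C\mu(\mu n)^{p+1}\le C\mu(\mu n)^{2p-1}.$$

This suffices when $t\le p$. When $t>p$, apply Lemma D.1 with $J=1$ and use $tn\le K$.

### D.4 Heavy ball

Let $\delta=1-\beta$ and $M=\min\{K,1/\delta\}$, with $1/0=\infty$. The coefficients $A_{k,k-j}=\eta\sum_{l<j}\beta^l$ lie between $\frac12\eta\min\{j,1/\delta\}$ and $\eta\min\{j,1/\delta\}$. So $|A_K|^2\le K(\eta M)^2$.

By (19), we may assume $K\ge k_0:=\lfloor1/\mu\rfloor$. It then suffices to prove $\eta M\le C\mu$.

Inequality (19) at $k_0$ gives $\eta\min\{k_0,M\}\le C\mu$. This settles the case $M\le k_0$. If $M>k_0$ and $\eta M^2\le100$, then $\eta M\le100/k_0\le C\mu$.

In the remaining case, $M>k_0$ and $\eta M^2>100$. Then $\eta\le C\mu^2$ and $\delta^2<\eta/100$. The third coordinate obeys

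$$\tilde x_{k+1}=(1+\beta-\eta)\tilde x_k-\beta\tilde x_{k-1}-\eta\epsilon\tilde\xi_k .$$

Its characteristic roots are $\sqrt\beta e^{\pm\mathrm i\varphi}$, where $4\sqrt\beta\sin^2(\varphi/2)=\eta-(1-\sqrt\beta)^2$. For small $\mu$, this gives $0.9\sqrt\eta\le\sin\varphi\le1.1\sqrt\eta$, and so $M\sin\varphi\ge9$.

Solving the recursion,

$$B_{K,K-j}=\eta\,\beta^{(j-1)/2}\,\frac{\sin(j\varphi)}{\sin\varphi}.$$

For $j\le M$ we have $\beta^{j-1}\ge1/4$. Moreover,

$$\sum_{j\le M}\sin^2(j\varphi)\ge\frac{\lfloor M\rfloor}2-\frac1{2\sin\varphi}\ge\frac M4 .$$

Therefore $\mu\ge|B_K|^2\ge c\,\eta M$, as required. ∎
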